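# Radial basis function smoothing of rounded scattered data on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider radial basis function smoothing of data on the sphere $\mathbb S^d$, $d\ge2$, whose only error comes from rounding to multiples of a unit $\eta$. The known error bounds for deterministic noise are of the size of the data errors. We show that smoothing typically recovers some of the lost digits, and we determine how many. Let the native space be $H^s$, $s>d/2$, let the data sites be quasi-uniform with mesh norm $h$, and let $f\in H^\beta$ with $s\le\beta\le2s$. In mean square over the addition to $f$ of a Gaussian polynomial of degree one, Morozov's discrepancy principle with the exact noise norm has an $L_2$ error of order at most
$$h^\beta+\big(\eta\max\{h,\eta\}^{d/2}\big)^{2\beta/(2\beta+d)},$$
and no linear method achieves a better order on the unit ball of $H^\beta$. For every smooth Morse function, in the limit of dense equidistributed sites, the error is $O(\eta^{2s(d+2)/(4s+d)})$ without any averaging, and no choice of the smoothing parameter improves this exponent. We also find the exact order to which dense rounded data determine a function in an $H^\beta$ ball around a smooth Morse function. For $d/2<\beta\le\min\{2s,2+d/2\}$, a discrepancy principle that uses only $\eta$ attains this order in the dense limit.

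## 1 Introduction

This paper concerns the approximation of a function $f$ on the unit sphere $\mathbb S^d$ from scattered values that have been rounded. Heights recorded to the nearest metre and model output stored to a fixed number of decimals are examples for $d=2$. Rounding errors are deterministic in the strictest sense, since they are a function of the quantity being recorded.

Hesse, Sloan and Womersley [7] studied radial basis function smoothing of data with a deterministic error vector $\boldsymbol\varepsilon$ of known Euclidean norm. For four choices of the smoothing parameter, among them Morozov's discrepancy principle, they obtained $L_2$ error bounds of order $h^s+h^{d/2}\|\boldsymbol\varepsilon\|_2$. Here $h$ is the mesh norm and $H^s$ is the native space (see also [16] for related bounds on Euclidean domains). For well distributed sites the second term is the root mean square of the data errors. It is called order-optimal in [7, Remark 4.1] on the ground that the approximation cannot be more accurate than the data, and for worst-case noise this is so. We ask whether it is so for rounding errors. Can the smoothing approximation recover digits that were rounded away, and if it can, how many?

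For a constant function it cannot, but this case is exceptional. Theorem 4.1 treats an arbitrary $f\in H^\beta$, $s\le\beta\le2s$, at arbitrary well distributed sites, after averaging over the addition of a polynomial of degree one. The $N$ rounding errors then have the effect of independent errors at about $\min\{N,\eta^{-d}\}$ sites. The discrepancy principle of [7] exploits this without knowledge of $\beta$, and the resulting order is optimal among linear methods for every relation between $h$ and $\eta$.

The other two results involve no averaging, and concern smooth Morse functions and dense sites. Theorem 4.2 gives the exact exponent of $\eta$ that smoothing can attain. Theorem 4.3 gives the exact order of the uncertainty that the rounded data leave in an $H^\beta$ ball, and so provides a benchmark for all methods. In both results the obstruction lies at the critical points of $f$, where the contour lines are far apart.

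The modelling of rounding errors as white noise goes back to Bennett [2]; see [17] for a survey. Jimenez, Wang and Wang [9] showed that the errors in a fixed frame expansion of a random vector become pairwise independent as $\eta\to0$. The closest earlier work known to us is that of Wang and Xu [15]. In our language, they recover a *linear* function on $\mathbb S^d$ from its rounded values, and show that the error is $O(\eta^{1+d/2})$ in the limit of equidistributed sites. Zhou and Xu [18] proved that this order is sharp. We replace the linear functions by Sobolev classes, so that the smoothing parameter has to be chosen, and Theorem 4.1 covers every sampling density. The exponent $1+d/2$ is the limit of our exponents as the smoothness tends to infinity.

Several ideas in the proofs are borrowed. Proposition 3.1 combines the basic inequality of penalized least squares [14], the measurement of noise in a weak norm [4], and the superconvergence argument of [12]. Averaging the Fourier series of a sawtooth is familiar from quantization theory [2,17] and from lattice point problems [10]. The interpretation of dense rounded data as level crossings, and reconstruction consistent with the rounded values, are taken from signal processing [3,6].

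The paper is organized as follows. Section 2 collects the background. Section 3 introduces the approximation and proves an error estimate for general noise. The main results are stated in Sect. 4. Section 5 contains estimates for Gaussian matrices, Sects. 6 and 7 contain the proofs of the main results, and Sect. 8 gives an example.

## 2 Notation and background

Throughout, $d\ge2$. Generic positive constants $c,C$ may depend on $d$, the kernel, the Sobolev indices, and the mesh ratio $\rho$ introduced below. In statements about a fixed Morse function they may also depend on that function. They never depend on $\eta$ or $N$. We write $A\asymp B$ if $cA\le B\le CA$.

### 2.1 Function spaces on the sphere

Let $\omega$ be the surface measure on $\mathbb S^d$, normalized to total mass one. The inner product and norm of $L_2=L_2(\omega)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. Let $Y_{\ell,k}$, $k=1,\dots,Z(d,\ell)$, be real orthonormal spherical harmonics of degree $\ell$, where $Z(d,\ell)\asymp(\ell+1)^{d-1}$. The addition theorem reads
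$$\sum_kY_{\ell,k}(\mathbf x)Y_{\ell,k}(\mathbf y)=Z(d,\ell)P_\ell(\mathbf x\cdot\mathbf y),$$
where $P_\ell$ is a polynomial of degree $\ell$ with $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$. The space $\mathbb P_L$ of spherical polynomials of degree at most $L$ has dimension $\asymp(L+1)^d$. The Sobolev norms are
$$\|g\|_{H^\beta}^2=\sum_{\ell,k}(\ell+1)^{2\beta}\,\widehat g_{\ell,k}^{\,2},\qquad \widehat g_{\ell,k}=(g,Y_{\ell,k}).$$

We fix $s>d/2$ and a kernel
$$\phi(\mathbf x,\mathbf y)=\sum_{\ell,k}a_\ell Y_{\ell,k}(\mathbf x)Y_{\ell,k}(\mathbf y),\qquad a_\ell\asymp(\ell+1)^{-2s}.$$
Its native space is $H^s$, with the equivalent inner product $(f,g)_\phi=\sum a_\ell^{-1}\widehat f_{\ell,k}\widehat g_{\ell,k}$. For $0<b\le1$ we also use the scaled norm
$$\|g\|_{(b)}^2:=\|g\|^2+b^{2s}\|g\|_{H^s}^2 .$$
Since $b^\kappa\|g\|_{H^\kappa}\le\|g\|_{(b)}$ for $0\le\kappa\le s$, we have for $s\le\beta\le2s$
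$$b^{2s}|(f,g)_\phi|\le Cb^{2s}\|f\|_{H^\beta}\|g\|_{H^{2s-\beta}}\le Cb^\beta\|f\|_{H^\beta}\|g\|_{(b)}.\tag{2.1}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$. Suppose that the open caps of radius $r\le1$ about points $\mathbf y_i$ are disjoint. Then the sum of bumps $v=\sum_i z_i\chi(\operatorname{dist}(\cdot,\mathbf y_i)/r)$ satisfies
$$\|v\|\asymp r^{d/2}\|\mathbf z\|_2,\qquad \|v\|_{H^\kappa}\le C_\kappa r^{d/2-\kappa}\|\mathbf z\|_2\quad(\kappa\ge0).\tag{2.2}$$
For even integers $\kappa$ this follows by applying powers of the Laplace–Beltrami operator, and for other $\kappa$ by Hölder's inequality.

A *Morse function* is an $f\in C^\infty(\mathbb S^d)$ whose critical points are all nondegenerate. It has finitely many critical points, and its level sets have measure zero. Near a critical point $\mathbf z$ there are smooth coordinates in which $f=f(\mathbf z)+\sum_i\pm u_i^2$ (the Morse lemma).

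### 2.2 Point sets and the sampling inequality

For $X=\{\mathbf x_1,\dots,\mathbf x_N\}\subset\mathbb S^d$ let
$$h=h_X=\max_{\mathbf y}\min_j\operatorname{dist}(\mathbf y,\mathbf x_j),\qquad q=\tfrac12\min_{i\ne j}\operatorname{dist}(\mathbf x_i,\mathbf x_j).$$
We write $\langle\mathbf u,\mathbf v\rangle_N=N^{-1}\sum_ju_jv_j$ and $|\mathbf u|_N^2=\langle\mathbf u,\mathbf u\rangle_N$. In these expressions a function stands for its vector of values on $X$. The following sampling inequality is [7, Theorem 5.1], where it is derived from [1].

**Theorem 2.1** *Let $\beta>d/2$. There is a constant $\hat c_\beta>0$ such that, for every finite $Y\subset\mathbb S^d$ with $h_Y\le\hat c_\beta$ and every $g\in H^\beta$,*
$$\|g\|\le C\Big[h_Y^\beta\|g\|_{H^\beta}+h_Y^{d/2}\Big(\sum_{\mathbf y\in Y}g(\mathbf y)^2\Big)^{1/2}\Big].$$

We fix $\rho$, and call $X$ *well distributed* if $h\le\rho q$ and $h\le\min\{1,\hat c_s\}$. Then $N\asymp h^{-d}$, and a cap of radius $r$ contains at most $C(1+r/h)^d$ sites. For such $X$, Theorem 2.1 gives
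$$\|g\|_{(b)}^2\le C\big(|g|_N^2+b^{2s}\|g\|_\phi^2\big),\qquad h\le b\le1.\tag{2.3}$$

Let $V_X=\operatorname{span}\{\phi(\cdot,\mathbf x_j)\}$, and let $I_Xg\in V_X$ be the interpolant of $g$. The operator $I_X$ is the $\phi$-orthogonal projection onto $V_X$, and $I_Xg$ has the smallest native norm among all interpolants. Comparing it with an interpolating sum of bumps of radius $q$, and then using (2.3), we obtain for well distributed $X$
$$\|I_Xg\|_\phi\le Ch^{-s}|g|_N,\qquad\|I_Xg\|\le C|g|_N.\tag{2.4}$$

## 3 Smoothing approximation

Given data $\mathbf F\in\mathbb R^N$ and $\lambda>0$, the smoothing approximation $f_\lambda\in V_X$ is the minimizer over $H^s$ of
$$\sum_{j=1}^N[g(\mathbf x_j)-F_j]^2+\lambda\|g\|_\phi^2 .$$
For $\lambda=0$ it is the interpolant. With $t=\lambda/N$ it satisfies
$$\langle f_\lambda-\mathbf F,v\rangle_N+t(f_\lambda,v)_\phi=0\qquad\text{for all }v\in H^s.\tag{3.1}$$

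By [7, Lemma 3.1], for $0\le\delta<|\mathbf F|_N$ there is exactly one $\lambda$ with $|f_\lambda-\mathbf F|_N=\delta$. We denote the corresponding $f_\lambda$ by $M_\delta\mathbf F$, and put $M_\delta\mathbf F=0$ if $\delta\ge|\mathbf F|_N$. This is the discrepancy principle with tolerance $\delta$. If $\mathbf F=f|_X+\boldsymbol\varepsilon$, then the choice made in [7] is
$$\delta_*:=|\boldsymbol\varepsilon|_N .$$

The next result shows that the error depends on the noise only through a weak norm, provided that the tolerance is accurate. We define
$$\nu_b(\boldsymbol\varepsilon):=\sup_{g\ne0}\frac{\langle\boldsymbol\varepsilon,g\rangle_N}{\|g\|_{(b)}}=\Big(\sum_{\ell,k}\frac{\langle\boldsymbol\varepsilon,Y_{\ell,k}\rangle_N^2}{1+(b(\ell+1))^{2s}}\Big)^{1/2}.\tag{3.2}$$

**Proposition 3.1** *Let $X$ be well distributed, let $f\in H^\beta$ with $s\le\beta\le2s$, and let $\mathbf F=f|_X+\boldsymbol\varepsilon$ with arbitrary $\boldsymbol\varepsilon\in\mathbb R^N$. For all $\delta\ge0$ and all $b\in[h,1]$,*
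$$\|M_\delta\mathbf F-f\|\le C\Big(b^\beta\|f\|_{H^\beta}+\nu_b(\boldsymbol\varepsilon)+\big|\delta^2-\delta_*^2\big|^{1/2}\Big).\tag{3.3}$$
*The same bound, without its last term, holds for $f_\lambda$ with $\lambda=Nb^{2s}$.*

*Proof* For $\lambda=Nb^{2s}$ put $g=f_\lambda-f$. Taking $v=g$ in (3.1) gives
$$|g|_N^2+b^{2s}\|g\|_\phi^2=\langle\boldsymbol\varepsilon,g\rangle_N-b^{2s}(f,g)_\phi ,$$
and the last assertion follows from (2.3), (3.2) and (2.1).

Now put $u=M_\delta\mathbf F$, $g=u-f$ and $\Delta=\delta^2-\delta_*^2$. Since $|g-\boldsymbol\varepsilon|_N\le\delta$,
$$|g|_N^2\le2\langle\boldsymbol\varepsilon,g\rangle_N+\Delta,\tag{3.4}$$
with equality if $u\ne0$.

Suppose first that $(u,g)_\phi\le0$. Then $\|g\|_\phi^2\le-(f,g)_\phi$. Combining this with (3.4), (2.3) and (2.1), we find
$$\|g\|_{(b)}^2\le C\big(\nu_b(\boldsymbol\varepsilon)+b^\beta\|f\|_{H^\beta}\big)\|g\|_{(b)}+C|\Delta|,$$
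which implies (3.3). This case includes $\boldsymbol\varepsilon=\mathbf 0$, $\delta=0$, so that
$$\|I_Xf-f\|\le Ch^\beta\|f\|_{H^\beta}.\tag{3.5}$$

Suppose next that $(u,g)_\phi>0$. Then $u\neq0$, so $u=f_\lambda$ for some $\lambda\ge0$, and (3.1) with $v=g$ gives $\langle\boldsymbol\varepsilon,g\rangle_N\ge|g|_N^2$. Equality in (3.4) now yields $|g|_N^2\le|\Delta|$. Since $g=I_Xg+(I_Xf-f)$, the bound (3.3) follows from (2.4) and (3.5). □

## 4 Error of the approximation from rounded data

From now on $0<\eta\le1$, and the data are the values of $f$ rounded to multiples of $\eta$:
$$F_j=Q(f(\mathbf x_j)),\qquad Q(y):=\eta\lfloor y/\eta+\tfrac12\rfloor=y+\eta\,\psi(y/\eta).$$
The sawtooth $\psi$ has period one, and $\psi(y)=-y$ on $[-\frac12,\frac12)$. Its Fourier coefficients have modulus $1/(2\pi|m|)$ for $m\neq0$, and
$$\psi(y)=\sum_{m\ge1}\frac{(-1)^m}{\pi m}\sin2\pi my,\qquad\psi(y)^2-\frac1{12}=\sum_{m\ge1}\frac{(-1)^m}{\pi^2m^2}\cos2\pi my.\tag{4.1}$$
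The first series converges boundedly away from the jumps.

Besides the exact tolerance $\delta_*$ we consider
$$\delta_0:=\eta/\sqrt{12},$$
which is known to anyone who has the data. We put $\bar h=\max\{h,\eta\}$ and define
$$E_\beta:=\max\Big\{h^\beta,\ \big(\eta\,\bar h^{d/2}\big)^{2\beta/(2\beta+d)}\Big\},\qquad\gamma(\beta):=\frac{\beta(d+2)}{2\beta+d}.$$
The function $\gamma$ is increasing, and $\gamma(\beta)>1$ for $\beta>d/2$. Explicitly,
$$E_\beta=\begin{cases}h^\beta,&h\ge\eta^{1/\beta},\\ (\eta^2h^d)^{\beta/(2\beta+d)},&\eta\le h\le\eta^{1/\beta},\\ \eta^{\gamma(\beta)},&h\le\eta.\end{cases}$$
Thus $E_\beta<\eta$ as soon as $h^\beta<\eta<1$. The middle expression is the classical rate for independent errors of size $\eta$ (compare [13]).

Some functions must be excluded, because the data of $f\equiv\eta/4$ all vanish. To say what happens for typical functions, we let
$$p(\mathbf x)=\xi_0+\boldsymbol\xi\cdot\mathbf x$$
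have $d+2$ independent standard normal coefficients, and denote the mean over $p$ by $\mathbb E$. No noise is added to the data: the function $f_0+p$ is both the one that is rounded and the one to be recovered.

**Theorem 4.1** *Let $X$ be well distributed, $0<\eta\le1$ and $s\le\beta\le2s$. For $f_0\in H^\beta$ let $\mathbf F$ be the vector of rounded values of $f=f_0+p$.*

(i) *The discrepancy principle with the exact tolerance satisfies*
$$\big(\mathbb E\|M_{\delta_*}\mathbf F-f\|^2\big)^{1/2}\le C(1+\|f_0\|_{H^\beta})E_\beta .$$
*The same bound holds for the a priori choice $\lambda=NE_\beta^{2s/\beta}$.*

(ii) *With the tolerance $\delta_0$,*
$$\big(\mathbb E\|M_{\delta_0}\mathbf F-f\|^2\big)^{1/2}\le C(1+\|f_0\|_{H^\beta})E_\beta+C\eta\,\bar h^{d/4}.$$

(iii) *Every linear map $W:\mathbb R^N\to L_2$, which may depend on $X$, $\eta$ and $\beta$, satisfies*
$$\sup_{\|f_0\|_{H^\beta}\le1}\big(\mathbb E\|W\mathbf F-f\|^2\big)^{1/2}\ge cE_\beta .$$

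*Remark 4.1* Part (i) implies a statement about individual functions. Take any sequence of well distributed sets $X_n$ and units $\eta_n$, and let $e_n$ be the error in (i). Then $\mathbb E\sum_n(e_n/(nE_{\beta,n}))^2<\infty$. Hence, for every $f_0\in H^\beta$ and Lebesgue-almost every $p\in\mathbb P_1$, we have $e_n=o(nE_{\beta,n})$. This is a property of almost every $f\in H^\beta$ in the sense of prevalence [8]. For rounding to $n$ decimal places the extra factor $n$ is logarithmic in $\eta_n$.

The next theorem replaces the averaging by an explicit condition on $f$. A sequence $(X_n)$ is *equidistributed* if the uniform probability measures on $X_n$ converge weakly to $\omega$.

**Theorem 4.2** *Let $f$ be a Morse function, and let $(X_n)$ be an equidistributed sequence of well distributed sets. Let $\mathbf F$ be the vector of rounded values of $f$ on $X_n$.*

(i) *For all $0<\eta\le1$,*
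$$\limsup_{n\to\infty}\|M_{\delta_*}\mathbf F-f\|\le C\eta^{\gamma(2s)},\qquad\limsup_{n\to\infty}\|M_{\delta_0}\mathbf F-f\|\le C\big(\eta^{\gamma(2s)}+\eta^{1+d/4}\big).$$

(ii) *For a sequence of values of $\eta$ tending to zero,*
$$\liminf_{n\to\infty}\ \inf_{\lambda\ge0}\|f_\lambda-f\|\ge c\,\eta^{\gamma(2s)}.$$

The third theorem measures the information contained in the rounded data, independently of any method.

**Theorem 4.3** *Let $f$ be a Morse function, let $\beta>d/2$, and put $\gamma^*=\max\{\gamma(\beta),\beta/2\}$. There is an $\eta_0>0$ such that, for $\eta\le\eta_0$ and every finite set $X$ with $h\le\eta^{\gamma^*}$,*
$$\sup\Big\{\|g\|:\ \|g\|_{H^\beta}\le1,\ \ |f(\mathbf x_j)+g(\mathbf x_j)-F_j|\le\eta/2\ \text{ for all }j\Big\}\asymp\eta^{\gamma^*}.$$
*The lower bound is attained by a function $g$ with $Q(f+g)=Q(f)$ on all of $\mathbb S^d$.*

We have $\gamma^*=\gamma(\beta)$ exactly when $\beta\le2+d/2$, and $\gamma(2+d/2)=1+d/4$. So the threshold in Theorem 4.3 is also the smoothness up to which the tolerance $\delta_0$ costs nothing in Theorem 4.1(ii) when $h\le\eta$.

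**Corollary 4.1** *Under the assumptions of Theorem 4.2, let $d/2<\beta\le\min\{2s,2+d/2\}$ and $\eta\le\eta_0$. Let $\mathcal C_n$ be the set of functions $\tilde f$ with $\|\tilde f-f\|_{H^\beta}\le1$ that have the same rounded values on $X_n$ as $f$. Then, for all sufficiently large $n$,*
$$\sup_{\tilde f\in\mathcal C_n}\|M_{\delta_0}\mathbf F-\tilde f\|\ \asymp\ \inf_{u\in L_2}\sup_{\tilde f\in\mathcal C_n}\|u-\tilde f\|\ \asymp\ \eta^{\gamma(\beta)}.$$

*Proof* The upper bound follows from Theorems 4.2(i) and 4.3 and the triangle inequality, since $\gamma(\beta)\le\min\{\gamma(2s),1+d/4\}$. For the lower bound, $\mathcal C_n$ contains both $f$ and the function $f+g$ of Theorem 4.3. □

*Remark 4.2* For very smooth kernels, least squares smoothing is no longer the best use of the data. Let $u$ minimize $\|u\|_\phi$ subject to $|u(\mathbf x_j)-F_j|\le\eta/2$ for all $j$. Then $\|u\|_\phi\le\|f\|_\phi$, and Theorem 4.3 with $\beta=s$ applies to a fixed small multiple of $u-f$. For a Morse function and sufficiently dense sites it gives $\|u-f\|\le C\eta^{s/2}$. If $s>2+3d/4$, then $s/2>\gamma(2s)$, and by Theorem 4.2(ii) no choice of $\lambda$ achieves this order.

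*Remark 4.3* We do not claim that the last term in Theorem 4.1(ii) is sharp, or that Theorem 4.1(iii) extends to nonlinear methods. Optimality among all methods is asserted only in the sense of Corollary 4.1.

## 5 Gaussian matrices and the second moments of rounding errors

In this section $X$ is well distributed. For $0<\tau\le1$ let
$$G_\tau(\mathbf x,\mathbf y)=\exp\big(-2\pi^2\|\mathbf x-\mathbf y\|_2^2/\tau^2\big),\qquad\mathbf G_\tau=[G_\tau(\mathbf x_i,\mathbf x_j)]_{i,j}.$$
The kernel $G_\tau$ is positive definite.

**Lemma 5.1** *There are constants $c_1,c_2>0$ with the following properties.*

(a) *We have $\|\mathbf G_\tau\|_2\le C(1+\tau/h)^d$. If $\tau\le c_1h$, then $\mathbf G_\tau\ge\frac12\mathbf I$.*

(b) *For all $\mathbf v\in\mathbb R^N$,*
$$\mathbf v^T\mathbf G_\tau\mathbf v\ge c\,\tau^d\sum_{\ell\le c_2/\tau}\sum_k\big(\mathbf v\cdot Y_{\ell,k}|_X\big)^2 .$$

*Proof* Count the sites in shells of width $\tau$ about $\mathbf x_i$. This bounds the $i$th row sum by
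$$C\sum_{n\ge0}\big(1+(n+1)\tau/h\big)^de^{-cn^2}\le C(1+\tau/h)^d .$$
Counting in shells of width $q$ bounds the off-diagonal row sum by $C\sum_{n\ge1}n^de^{-cn^2h^2/\tau^2}$, which is at most $\frac12$ if $\tau/h$ is small. Gershgorin's theorem gives (a).

For (b), expand $G_\tau(\mathbf x,\mathbf y)=\sum_{\ell,k}\widehat G_\ell Y_{\ell,k}(\mathbf x)Y_{\ell,k}(\mathbf y)$, where
$$\widehat G_\ell=\int G_\tau(\mathbf x,\mathbf y)P_\ell(\mathbf x\cdot\mathbf y)\,d\omega(\mathbf y)\ge0 .$$
Bernstein's inequality for the even trigonometric polynomial $P_\ell(\cos\theta)$ gives $P_\ell(\cos\theta)\ge1-\ell^2\theta^2/2$. Therefore $\widehat G_\ell\ge c\tau^d-C\ell^2\tau^{d+2}$. This is at least a fixed multiple of $\tau^d$ for $\ell\le c_2/\tau$, if $c_2$ is small. □

**Lemma 5.2** *Let $\Psi$ be a real, bounded, measurable function with period one, mean zero and Fourier coefficients $\widehat\Psi_m$. Let $f=f_0+p$ and $\mathbf v\in\mathbb R^N$, and put $\mathbf w_m=(v_je^{2\pi imf_0(\mathbf x_j)/\eta})_j$. Then, with absolute constants,*
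$$\mathbb E\Big(\sum_jv_j\Psi(f(\mathbf x_j)/\eta)\Big)^2\asymp\sum_{m\ne0}|\widehat\Psi_m|^2\,\mathbf w_m^*\mathbf G_{\eta/|m|}\mathbf w_m.\tag{5.1}$$
*In particular,*
$$\mathbb E\,\langle\mathbf v,\Psi(f/\eta)\rangle_N^2\le C\,\bar h^d\,|\mathbf v|_N^2\sum_m|\widehat\Psi_m|^2.\tag{5.2}$$

*Proof* The density of $\xi_0/\eta$ modulo one is $1+2\sum_{m\ge1}e^{-2\pi^2m^2/\eta^2}\cos2\pi my$, which lies between $\frac12$ and $\frac32$. By Parseval's identity in this variable, the mean over $\xi_0$ is comparable to
$$\sum_{m\ne0}|\widehat\Psi_m|^2\Big|\sum_j(\mathbf w_m)_j\,e^{2\pi im\boldsymbol\xi\cdot\mathbf x_j/\eta}\Big|^2 .$$
The mean of $e^{2\pi im\boldsymbol\xi\cdot(\mathbf x-\mathbf y)/\eta}$ over $\boldsymbol\xi$ is $G_{\eta/|m|}(\mathbf x,\mathbf y)$, and this proves (5.1). By Lemma 5.1(a), $\|\mathbf G_{\eta/|m|}\|_2\le C(\bar h/h)^d\le CN\bar h^d$, which gives (5.2). □

We also need a stability estimate for $V_X$. Estimates of this kind are known (compare [11]), and Lemma 5.1 gives a short proof.

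**Lemma 5.3** *For all $u\in V_X$ we have $|u|_N\le C\|u\|$.*

*Proof* Let $0<r\le h$, $\mathbf v=u|_X$ and $\mu_{\ell,k}=\mathbf v\cdot Y_{\ell,k}|_X$. Lemma 5.1 with $\tau=2^{-i}r$ gives
$$\sum_{\ell\le2^ic_2/r}\sum_k\mu_{\ell,k}^2\le C2^{id}r^{-d}\|\mathbf v\|_2^2,\qquad i\ge0 .$$
Summing over dyadic blocks and using $2s>d$, we obtain
$$\sum_{\ell,k}\frac{\mu_{\ell,k}^2}{1+(r(\ell+1))^{2s}}\le Cr^{-d}\|\mathbf v\|_2^2 .$$
Hence $\|\mathbf v\|_2^2=\sum\mu_{\ell,k}\widehat u_{\ell,k}\le Cr^{-d/2}\|\mathbf v\|_2\|u\|_{(r)}$. With (2.4) this yields
$$|u|_N\le C(h/r)^{d/2}\big(\|u\|+(r/h)^s|u|_N\big).$$
Since $s>d/2$, the last term can be absorbed by taking $r$ to be a small fixed multiple of $h$. □

## 6 Proof of Theorem 4.1

Put $\sigma=\eta\bar h^{d/2}$ and
$$b=E_\beta^{1/\beta}=\max\{h,\sigma^{2/(2\beta+d)}\}.$$
Then $h\le b\le1$ and $\sigma^2b^{-d}\le b^{2\beta}$.

*Parts (i) and (ii).* Apply (5.2) with $\Psi=\psi$ and $\mathbf v=Y_{\ell,k}|_X$ to each term of (3.2). The addition theorem gives $\sum_k|Y_{\ell,k}|_N^2=Z(d,\ell)$, and so
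$$\mathbb E\,\nu_b(\boldsymbol\varepsilon)^2\le C\sigma^2\sum_\ell\frac{Z(d,\ell)}{1+(b(\ell+1))^{2s}}\le C\sigma^2b^{-d}\le Cb^{2\beta}.$$
Since $\mathbb E\|f\|_{H^\beta}^2\le C(1+\|f_0\|_{H^\beta}^2)$, part (i) follows from Proposition 3.1.

Next, (5.2) with $\Psi=\psi^2-\frac1{12}$ and $\mathbf v=(1,\dots,1)^T$ gives $\mathbb E(\delta_*^2-\delta_0^2)^2\le C\eta^4\bar h^d$. Hence $\mathbb E|\delta_*^2-\delta_0^2|\le C\eta^2\bar h^{d/2}$, and part (ii) also follows from Proposition 3.1.

*Part (iii).* Let $R$ be the supremum in (iii), and define the linear operator $Bg=W(g|_X)-g$. Then
$$W\mathbf F-f=Bf+W\boldsymbol\varepsilon.\tag{6.1}$$

We first bound the two terms on the right separately. Let $a=\eta\lfloor1/\eta\rfloor\in[\frac12,1]$. Average (6.1) over the Gaussian vector $\boldsymbol\xi$, and over $\xi_0$ *uniformly* distributed on $[-a,a]$. Both $p$ and $\boldsymbol\varepsilon$ have mean zero, the latter because the interval consists of whole periods. The average is therefore $Bf_0$. The uniform density is bounded by an absolute multiple of the normal density, so $\|Bf_0\|\le CR$ whenever $\|f_0\|_{H^\beta}\le1$. By linearity,
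$$\|Bg\|\le CR\|g\|_{H^\beta}\qquad\text{for all }g\in H^\beta.\tag{6.2}$$
From now on take $f_0=0$. Then (6.1) and (6.2) give
$$\mathbb E\|W\boldsymbol\varepsilon\|^2\le CR^2.\tag{6.3}$$

Suppose that $R\le\theta b^\beta$. For any fixed $K$, if $\theta$ is small enough, (6.2) implies
$$\|BY\|\le\tfrac12\|Y\|\qquad\text{for }Y\in\mathbb P_L,\quad L+1\le K/b.\tag{6.4}$$

If $b=h$, choose $K$ so large that $\dim\mathbb P_L>N$ for $L+1=\lfloor K/h\rfloor$. Then some nonzero $Y\in\mathbb P_L$ vanishes on $X$. For this polynomial $BY=-Y$, contradicting (6.4).

Otherwise $b^{2\beta+d}=\sigma^2\ge\eta^{2+d}$, and so $b\ge\eta$ because $\beta>1$. Take $L=\lfloor c_2/b\rfloor$ and $K=c_2+1$, and put $D=\dim\mathbb P_L\ge cb^{-d}$. For each of the $D$ harmonics $Y=Y_{\ell,k}$ with $\ell\le L$, define $\mathbf v_Y\in\mathbb R^N$ by
$$(W\mathbf z,Y)=\mathbf v_Y\cdot\mathbf z\qquad\text{for all }\mathbf z\in\mathbb R^N .$$
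By (6.4), $\mathbf v_Y\cdot Y|_X=1+(BY,Y)\ge\frac12$. By Bessel's inequality and (5.1), for every $m\ge1$,
$$\mathbb E\|W\boldsymbol\varepsilon\|^2\ge c\,\eta^2m^{-2}\sum_Y\mathbf v_Y^T\mathbf G_{\eta/m}\mathbf v_Y.\tag{6.5}$$

If $h\le\eta$, take $m=1$. Since $L\le c_2/\eta$, Lemma 5.1(b) shows that (6.5) is at least $c\eta^{2+d}D$.

If $h>\eta$, take $m=\lceil1/c_1\rceil$. The addition theorem gives $\sum_Y\|Y|_X\|_2^2=ND$. Lemma 5.1(a) and the Cauchy–Schwarz inequality then show that (6.5) is at least
$$c\eta^2\sum_Y\|\mathbf v_Y\|_2^2\ge c\eta^2\frac{(D/2)^2}{ND}\ge c\eta^2h^dD .$$

In both cases (6.3) gives $R^2\ge c\sigma^2b^{-d}=cb^{2\beta}$. This contradicts $R\le\theta b^\beta$ if $\theta$ is small enough. □

## 7 Proofs of Theorems 4.2 and 4.3

In this section $f$ is a Morse function, and
$$\varepsilon(\mathbf x)=Q(f(\mathbf x))-f(\mathbf x)=\eta\,\psi(f(\mathbf x)/\eta)$$
is its rounding error, regarded as a function on the sphere. The first lemma bounds the effect of $\varepsilon$ by stationary phase. The second finds the places where $\varepsilon$ does not oscillate.

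**Lemma 7.1** *For $0<b\le1$ and $g\in H^s$,*
$$|(\varepsilon,g)|\le C\eta^{1+d/2}b^{-d/2}\|g\|_{(b)},\qquad\big|\|\varepsilon\|^2-\delta_0^2\big|\le C\eta^{2+d/2}.$$

*Proof* It suffices to prove that
$$\Big|\int e^{i\tau f}g\,d\omega\Big|\le C|\tau|^{-d/2}b^{-d/2}\|g\|_{(b)},\qquad|\tau|\ge1.\tag{7.1}$$
Indeed, both assertions then follow by integrating the series (4.1) term by term, with $\tau=\pm2\pi m/\eta$. For the second assertion we take $g=1$ and $b=1$.

Cover the sphere by finitely many charts in which either $f=u_1$ or $f=f(\mathbf z)+\sum\pm u_i^2$, and take a subordinate partition of unity. Each piece of the integral has the form $\int_{\mathbb R^d}e^{i\tau f}\tilde g\,d\mathbf u$, where $\tilde g$ is $g$ multiplied by a fixed smooth function of compact support. The Sobolev norms are equivalent to those defined by charts (see [7, Sect. 5]). Hence the Fourier transform $\mathcal F\tilde g$ satisfies
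$$\int(1+|b\boldsymbol\zeta|^{2s})|\mathcal F\tilde g(\boldsymbol\zeta)|^2d\boldsymbol\zeta\le C\|g\|_{(b)}^2 .$$
Since $s>d/2$, it follows that
$$\|\mathcal F\tilde g\|_{L_1(\mathbb R^d)}+\|\tilde g\|_{H^{d/2}(\mathbb R^d)}\le Cb^{-d/2}\|g\|_{(b)}.$$

In a critical chart, the Fourier transform of $e^{i\tau\sum\pm u_i^2}$ has the constant modulus $(\pi/|\tau|)^{d/2}$. The piece is therefore at most $C|\tau|^{-d/2}\|\mathcal F\tilde g\|_{L_1}$.

In a regular chart, let $\chi_0$ be a fixed smooth cutoff equal to one on the support of $\tilde g$. The $H^{-d/2}(\mathbb R^d)$ norm of $\chi_0e^{i\tau u_1}$ is at most $C|\tau|^{-d/2}$, so the piece is at most $C|\tau|^{-d/2}\|\tilde g\|_{H^{d/2}}$. This proves (7.1). □

**Lemma 7.2** *Fix $\kappa\in[\frac12,1)$, and put $b=\eta^\kappa$ and $r=\eta/b$. For all sufficiently small $\eta$ there are $K\asymp(r/b)^d$ disjoint caps of radius $cb$ on which $\eta/8\le\varepsilon\le3\eta/8$.*

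*Proof* Note that $r\ge b$ and that $r\to0$ as $\eta\to0$. Near a maximum point $\mathbf z$ use coordinates in which $f=f(\mathbf z)-|\mathbf u|^2$.

Consider the radii $R\in[r,2r]$ with $\psi((f(\mathbf z)-R^2)/\eta)=\frac14$. Their squares form an arithmetic progression with step $\eta$. There are thus $\asymp r^2/\eta=r/b$ of them, and any two differ by at least $\eta/(4r)=b/4$. On each sphere $|\mathbf u|=R$ choose a maximal $b/4$-separated set, which has $\asymp(r/b)^{d-1}$ points.

The balls of radius $b/50$ about these points are disjoint. On each of them
$$\big||\mathbf u|^2-R^2\big|\le\frac b{50}\Big(4r+\frac b{50}\Big)<\frac\eta8,$$
so $\varepsilon$ has the required size there. Each ball contains the image of a cap of radius $cb$. □

*Proof of Theorem 4.2* Put $b=\eta^{(d+2)/(4s+d)}$, so that
$$b^{2s}=\eta^{\gamma(2s)}=\eta^{1+d/2}b^{-d/2}.$$
For fixed $\eta$ the function $\varepsilon$ is bounded, and continuous outside a set of measure zero. As $n\to\infty$ we therefore have $h\to0$, $\delta_*\to\|\varepsilon\|$, and $\langle\varepsilon,w\rangle_N\to(\varepsilon,w)$ for every continuous $w$.

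*Part (i).* Since $\sum_k\langle\varepsilon,Y_{\ell,k}\rangle_N^2\le\eta^2Z(d,\ell)$, dominated convergence applies to the series (3.2). Together with Lemma 7.1 it gives
$$\lim_{n\to\infty}\nu_b(\boldsymbol\varepsilon)=\sup_{g\ne0}\frac{(\varepsilon,g)}{\|g\|_{(b)}}\le Cb^{2s},\qquad\lim_{n\to\infty}|\delta_*^2-\delta_0^2|\le C\eta^{2+d/2}.$$
Both bounds now follow from Proposition 3.1 with $\beta=2s$.

*Part (ii).* We first construct, for a sequence $\eta\to0$, a smooth test function $v$ with
$$\|v\|\le C,\qquad\|v\|_{H^{2s}}\le Cb^{-2s},\qquad|(\varepsilon,v)|\ge cb^{2s}.\tag{7.2}$$

If $s\le1+d/4$, Lemma 7.2 applies to $b$. Let $v$ be $(Kb^d)^{-1/2}$ times the sum of the bumps on the $K$ caps. The norm bounds follow from (2.2), and
$$(\varepsilon,v)\ge c\eta(Kb^d)^{1/2}\asymp\eta r^{d/2}=b^{2s}.$$

If $s>1+d/4$, then $T:=b^2/\eta\to\infty$. Since $f$ is not constant, it has a maximum or minimum point $\mathbf z$ with $f(\mathbf z)\ne0$. Use coordinates in which $f=f(\mathbf z)\pm|\mathbf u|^2$, and define $v$ by
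$$v\,d\omega=b^{-d/2}\chi(|\mathbf u|^2/b^2)\,d\mathbf u .$$
This function is supported in a cap of radius $Cb$, and its derivatives of order $j$ are $O(b^{-d/2-j})$. The norm bounds in (7.2) follow as for (2.2). In polar coordinates,
$$(\varepsilon,v)=c\,b^{2s}\,\Theta_T(f(\mathbf z)/\eta),\qquad\Theta_T(y):=\int_0^\infty\psi(y\pm x)\chi(x/T)x^{d/2-1}dx .$$
We use the classical limit (see [5, Sect. 2.8])
$$\int_0^\infty e^{\pm ix}\chi(x/S)x^{d/2-1}dx\to\Gamma(d/2)e^{\pm i\pi d/4}\qquad(S\to\infty).$$
Apply it to each term of (4.1), with $S=2\pi mT$. It shows that $\Theta_T$ converges uniformly to a continuous periodic function $\Theta$ whose Fourier coefficients have modulus $\Gamma(d/2)(2\pi|m|)^{-1-d/2}$ for $m\ne0$. In particular $\Theta(y_0)\ne0$ for some $y_0$. Since $f(\mathbf z)\ne0$, there is a sequence $\eta\to0$ with $f(\mathbf z)/\eta\equiv y_0$ modulo one, and (7.2) holds along it.

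Now fix a small $\theta\in(0,1)$, and let $\eta$ be a member of the sequence so small that $b^{d/2}\le\theta$. Suppose that for infinitely many $n$ there is a $\lambda\ge0$ for which $g=f_\lambda-f$ satisfies $\|g\|\le\theta b^{2s}$. Below, $o(1)$ refers to $n\to\infty$ along these indices. By Lemma 5.3 and (3.5),
$$|g|_N=|f_\lambda-I_Xf|_N\le C\theta b^{2s}+o(1).$$
With $t=\lambda/N$, equation (3.1) reads
$$\langle\varepsilon,w\rangle_N=\langle g,w\rangle_N+t(g,w)_\phi+t(f,w)_\phi.\tag{7.3}$$
For smooth $w$ we have $|(g,w)_\phi|\le C\|g\|\|w\|_{H^{2s}}$, $|(f,w)_\phi|\le C\|w\|$, and $|w|_N\to\|w\|$.

Take $w=f$ in (7.3). Lemma 7.1 gives $|(\varepsilon,f)|\le C\eta^{1+d/2}=Cb^{2s+d/2}\le C\theta b^{2s}$, and so
$$t\big(\|f\|_\phi^2-C\theta\big)\le C\theta b^{2s}+o(1).$$
For small $\theta$ this means $t\le C\theta b^{2s}+o(1)$. Next take $w=v$. By (7.2),
$$cb^{2s}\le C\theta b^{2s}+Ct\theta+Ct+o(1)\le C\theta b^{2s}+o(1).$$
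The constants do not depend on $\theta$, so this is impossible when $\theta$ is small enough. □

*Proof of Theorem 4.3* Put $b=\eta^{\gamma^*/\beta}$ and $r=\eta/b$. The exponent $\gamma^*/\beta$ lies in $[\frac12,1)$, and
$$b^\beta\le\eta r^{d/2},\qquad\text{with equality if }\beta\le2+d/2.\tag{7.4}$$
If $\beta>2+d/2$, then $r=b=\sqrt\eta$. Moreover $h\le b^\beta\le b$, and $h/\eta\to0$ because $\gamma^*>1$.

*Lower bound.* Let $g$ be $\theta b^\beta(Kb^d)^{-1/2}$ times the sum of the bumps on the caps of Lemma 7.2. By (2.2) and (7.4),
$$\|g\|_{H^\beta}\le C\theta,\qquad\|g\|\ge c\theta b^\beta,\qquad\max|g|\le C\theta b^\beta r^{-d/2}\le C\theta\eta .$$
For a small fixed $\theta$ we have $\|g\|_{H^\beta}\le1$ and $|g|<\eta/8$. On the support of $g$ we then have $0<Q(f)-(f+g)<\eta/2$. Hence $Q(f+g)=Q(f)$ everywhere.

*Upper bound.* Let $g$ satisfy the constraints in the theorem. Then $|g|\le\eta$ on $X$. Let $S$ be the set of critical points of $f$, so that $|\nabla f|\ge c\operatorname{dist}(\cdot,S)$, and let $\Lambda=\max|\nabla f|$. Choose a maximal $5b$-separated set $\mathcal Y\subset\mathbb S^d$. Call $\mathbf y\in\mathcal Y$ *regular* if $\operatorname{dist}(\mathbf y,S)\ge K_0r$, where $K_0$ is a large constant.

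Let $\mathbf y$ be regular. Along the geodesic of length $b$ from $\mathbf y$ in the direction of $\nabla f(\mathbf y)$, the function $f$ increases by at least
$$cK_0rb-Cb^2\ge3\eta,$$
provided that $K_0$ is large enough. For small $\eta$ this arc therefore contains points at which $f$ takes the two values $T\pm2\Lambda h$, for some rounding threshold $T\in\eta(\mathbb Z+\frac12)$. The nearest sites $\mathbf x^\pm$ lie within distance $2b$ of $\mathbf y$, and satisfy
$$\Lambda h\le\pm\big(f(\mathbf x^\pm)-T\big)\le3\Lambda h .$$
The datum at $\mathbf x^+$ is at least $T+\eta/2$, and the datum at $\mathbf x^-$ is at most $T-\eta/2$. The constraints thus force $f+g\ge T$ at $\mathbf x^+$ and $f+g\le T$ at $\mathbf x^-$. Hence $g(\mathbf x^+)\ge-3\Lambda h$ and $g(\mathbf x^-)\le3\Lambda h$. By continuity there is a point $\mathbf y'$ within distance $2b$ of $\mathbf y$ with
$$|g(\mathbf y')|\le3\Lambda h .$$

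If $\mathbf y$ is not regular, let $\mathbf y'$ be a nearest site, so that $|g(\mathbf y')|\le\eta$. There are at most $C(r/b)^d$ such points.

The points $\mathbf y'$ are distinct, their number is at most $Cb^{-d}$, and their mesh norm is at most $7b$. Theorem 2.1 gives
$$\|g\|\le C\big(b^\beta+h+\eta r^{d/2}\big).$$
For $\beta\le2+d/2$ this is at most $Cb^\beta$ by (7.4).

For $\beta>2+d/2$ we discard the points that come from non-regular $\mathbf y$. Such $\mathbf y$ lie in a fixed number of caps of radius $K_0b$, so for small $\eta$ the remaining points still have mesh norm at most $Cb$. Theorem 2.1 now gives $\|g\|\le C(b^\beta+h)\le Cb^\beta$. Since $b^\beta=\eta^{\gamma^*}$, the proof is complete. □

## 8 An example

The experiment in [7, Sect. 7] uses $d=2$ and the Wendland function $(4r+1)(1-r)_+^4$, for which $s=5/2$. In this case $\gamma(\beta)=2\beta/(\beta+1)$. The table lists the orders of the $L_2$ error bounds when the data are rounded and the sites are dense.

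| Function and sites | Tolerance $\delta_*$ | Tolerance $\delta_0$ |
|---|---|---|
| $H^{5/2}$, mean over $p$, $h\le\eta$ | $\eta^{10/7}$ | $\eta^{10/7}$ |
| $H^{3}$, mean over $p$, $h\le\eta$ | $\eta^{3/2}$ | $\eta^{3/2}$ |
| $H^{5}$, mean over $p$, $h\le\eta$ | $\eta^{5/3}$ | $\eta^{3/2}$ |
| Morse function, equidistributed limit | $\eta^{5/3}$ | $\eta^{3/2}$ |

The bounds of [7] are of order $\eta$ in every row. By Theorem 4.1(iii), no linear method improves the middle column in the first three rows. By Theorem 4.2(ii), no smoothing parameter improves it in the last row.

Suppose, for instance, that the values of a Morse function on $\mathbb S^2$ are given to $n$ decimal places at sufficiently many well distributed and equidistributed sites. Matching the root mean square residual to $10^{-n}/\sqrt{12}$ then gives an approximation with at least $3n/2-O(1)$ correct decimal places in the $L_2$ sense. By Corollary 4.1, no method can guarantee more, up to a bounded number of places, for all functions in the $H^3$ unit ball around $f$ that share these data.
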